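# An Exact Frequency Criterion for Uniform Input-to-State Stability of Linear and Homogeneous Geodesic Feedback on Nonnegatively Curved Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stabilizing linear controller for the double integrator, of any order and with scalar coefficients, can be run on a Riemannian manifold by feeding it the geodesic error. We determine when the resulting loop is globally input-to-state stable with respect to force and controller disturbances, uniformly over all complete manifolds of nonnegative sectional curvature, $SO(3)$ included. This happens if and only if the direct proportional gain is positive and the Euclidean closed loop satisfies a Popov-type frequency inequality. The same condition decides whether the controller has a homogeneous finite-time upgrade with this property. Necessity is proved by constructing periodic motions on positively curved four-spheres. Under a controllability assumption, the worst-case $L_2$ gain over the class equals the value of a semidefinite program. The estimates hold for all Carathéodory solutions, including those that cross the cut locus.

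## 1 Introduction

Attitude controllers are often tuned on a linear model and then driven by the logarithm of the attitude error. Continuous time-invariant feedback cannot stabilize an attitude globally [2]. The logarithm escapes this obstruction because it jumps at half-turns. Proportional-derivative (PD) laws of this kind go back to [3, 4]. Hybrid laws add hysteresis to tolerate measurement noise [5].

Stability results for geometric feedback usually give sufficient conditions for one controller structure. Examples are almost global PID control on Lie groups [7] and local exponential tracking on Riemannian manifolds [8]. Curvature comparison has also been used in Lyapunov functions for second-order optimization flows [9].

Zhou, Polyakov and Zheng [1] upgraded the logarithmic PD law on $SO(3)$ to a homogeneous law with global finite-time or fixed-time convergence. They chose a Euclidean Lyapunov function with a special structure, and showed that neither curvature nor the jumps can increase it. They also pointed out that jumps may, in general, destroy the benefits of homogeneity. This raises a basic question: *which Euclidean controllers remain globally stable, and admit such an upgrade, when the space is curved?*

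On the circle, the question belongs to the frequency theory of pendulum-like systems [10], which supplies sufficient conditions. Tests of this kind are known to become necessary for certain large classes of uncertain operators or nonlinearities [11, 12]. Those results do not apply here, since a counterexample must be the distance function of an actual metric.

We answer the question for linear dynamic controllers with scalar coefficients, over the class of complete nonnegatively curved manifolds. The contributions are the following.

- **An exact criterion (Theorem 3).** Let $T$ be the transfer function of the stable Euclidean closed loop. Uniform global input-to-state stability (ISS) over the class holds if and only if the direct proportional gain is positive and, for some $\tau>0$,
$$\omega^{-1}\operatorname{Im}T(j\omega)+\tau\operatorname{Re}T(j\omega)<0\quad\text{for all }\omega\ge0 .$$
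This is equivalent to the existence of a Lyapunov matrix with the structure used in [1], extended to controller states. It is also equivalent to the existence of a uniformly ISS finite-time homogeneous upgrade.
- **A realization theorem (Theorem 2).** Every steady rotation of error and velocity that obeys the Gauss lemma and strict Hessian comparison occurs on a sphere of positive sectional curvature. This is the geometric reason why the criterion is exact.
- **Exact performance (Theorem 4).** If the disturbance can excite the velocity and all controller states, the worst-case $L_2$ gain over the class is given by a linear matrix inequality (LMI).

Sufficiency applies in particular to attitude tracking. Necessity concerns the whole class, so a controller that fails the test may still work on one particular manifold. Attitude measurement noise is not among the disturbances, because topology prevents global robustness to it for laws of this type [6]. Existence of solutions is proved from every state on $SO(3)$ for continuous disturbances, and from almost every state on a general manifold in the undisturbed case.

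Section 2 states the problem and Section 3 recalls the homogeneous upgrade. Section 4 contains the results, and Section 5 gives examples. Geometric facts and the existence proof are in the Appendix.

## Notation

The vectors $e_i$ form the standard basis of $\mathbb R^n$, and $j=\sqrt{-1}$. We regard $\mathbb C$ as a Euclidean plane. For tuples $x=(x_1,\dots,x_n)$ of vectors in a Euclidean space, put $(Ax)_i=\sum_kA_{ik}x_k$, $\langle x,y\rangle=\sum_i\langle x_i,y_i\rangle$ and $|x|^2=\langle x,x\rangle$. The class $\mathcal M$ consists of all complete connected smooth Riemannian manifolds $M$ of nonnegative sectional curvature, with a marked target $p\in M$. Finally,
$$\mathcal P=\{P=P^\top\in\mathbb R^{n\times n}:\ P_{12}\ge0,\ P_{1k}=0\text{ for }k\ge3\}.$$

## 2 Problem statement

Let $(M,p)\in\mathcal M$. Let $\Theta(q)\subset T_qM$ be the set of terminal velocities of minimizing geodesics $[0,1]\to M$ from $p$ to $q$. Its elements are the *geodesic errors*. They have length $d(p,q)$. Off the cut locus of $p$ there is exactly one, the gradient of $\frac12d(p,\cdot)^2$.

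Let $D_t$ be the covariant derivative of a metric connection that has the same geodesics as the Levi-Civita connection. One example is the body-frame derivative on a Lie group with a bi-invariant metric. All our counterexamples use the Levi-Civita connection itself.

The plant is $\dot q=v$, $D_tv=u$. The controller has $n-2\ge0$ states in $T_qM$, and is linear in these states, the velocity and the geodesic error. Denote the error by $x_1$, the velocity by $x_2$ and the controller states by $x_3,\dots,x_n$. The closed loop is
$$\dot q=x_2,\qquad x_1\in\Theta(q),\qquad D_tx_i=(Ax)_i+\delta_i,\quad i=2,\dots,n. \tag{1}$$
Here $\delta=(0,\delta_2,\dots,\delta_n)$ is a measurable, locally bounded disturbance. We complete $A$ by the first row $e_2^\top$:
$$A=\begin{bmatrix}0&c^\top\\ b&A_0\end{bmatrix},\qquad c=(1,0,\dots,0)^\top .$$
In Euclidean space, (1) becomes $\dot x=Ax+\delta$. **Throughout, $A$ is assumed Hurwitz.** The number $-A_{21}$ is the direct proportional gain.

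A *solution* is a $C^1$ curve $q$ with locally absolutely continuous fields $x_2,\dots,x_n$ and a measurable selection $x_1(t)\in\Theta(q(t))$, such that the differential equations hold almost everywhere. A loop is *uniformly ISS* on a class of manifolds if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that
$$|x(t)|\le\beta(|x(0)|,t)+\gamma(\|\delta\|_\infty)$$
for every solution on every member of the class.

For a rigid body, the computed torque of [1] reduces attitude tracking to $\dot R_e=R_ev^\wedge$, $\dot v=u$. This is the case $M=SO(3)$, $p=I$, $x_1=\operatorname{Log}R_e$.

The Euclidean transfer function from set-point to position, with the set-point entering through $x_1$, is
$$T(s)=-e_2^\top(sI-A)^{-1}e_1,\qquad T(0)=1 .$$
Its *Popov curve* is $\Gamma(\omega)=(X(\omega),Y(\omega))$, where
$$X(\omega)=\operatorname{Re}T(j\omega),\qquad Y(\omega)=\omega^{-1}\operatorname{Im}T(j\omega),\qquad Y(0)=T'(0).$$

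## 3 Homogeneous stabilization

We use the canonical homogeneous norm of [13]. Put $G=\operatorname{diag}(1-\mu,1,\dots,1)$ and $\mathbf d(s)=e^{sG}$. Call $(P,\mu)$ *admissible* if
$$|\mu|<1,\qquad P\succ0,\qquad PG+GP\succ0 .$$
Every $P\succ0$ is admissible for all small $|\mu|$. For $x\ne0$ there is then a unique $\nu=\|x\|_{\mathbf d}>0$ such that
$$y=\mathbf d(-\ln\nu)x\quad\text{satisfies}\quad\langle y,Py\rangle=1 .$$
Set $\|0\|_{\mathbf d}=0$. The number $\nu$ is a function of the Gram matrix of $x$, smooth away from zero. Thus $\nu$ and $|x|$ bound each other through $\mathcal K_\infty$ functions that do not depend on $M$.

The *homogeneous upgrade* of (1) is
$$\dot q=x_2,\qquad x_1\in\Theta(q),\qquad D_tx_i=\nu^{1+\mu}(Ay)_i+\delta_i,\quad i=2,\dots,n, \tag{2}$$
with the feedback set to zero at $x=0$. It coincides with (1) when $\mu=0$, and for every $\mu$ on the set $\langle x,Px\rangle=1$. For $n=2$ it is the controller of [1] with scalar gains.

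## 4 Main results

### 4.1 A homogeneous Lyapunov function across the cut locus

The following lemma replaces the separate flow and jump conditions of [1] by one inequality.

**Lemma 1.** *Let $(M,p)\in\mathcal M$, let $q$ be a curve with locally Lipschitz velocity $v$, and let $\theta(t)\in\Theta(q(t))$ be measurable. Then $\frac{d}{dt}|\theta|^2=2\langle\theta,v\rangle$ almost everywhere, and the function*
$$t\mapsto\langle\theta(t),v(t)\rangle-\int_0^t\big(|v|^2+\langle\theta,D_tv\rangle\big)\,dt'$$
*is nonincreasing.*

**Proof.** Put $U(t)=\frac12|\theta(t)|^2$, which is locally Lipschitz, and $\xi_h(t)=\exp_{q(t)}^{-1}q(t+h)$. Toponogov's inequality (A1) gives
$$U(t+h)\le U(t)+\langle\theta(t),\xi_h\rangle+\tfrac12|\xi_h|^2 . \tag{3}$$
We have $\xi_h=hv+O(h^2)$ locally uniformly, and $h^{-2}(\xi_h+\xi_{-h})\to D_tv$ almost everywhere. Add (3) for $h$ and $-h$, divide by $h^2$, and integrate against a nonnegative test function. Dominated convergence gives $\ddot U\le|v|^2+\langle\theta,D_tv\rangle$ in the sense of distributions.

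Hence $U$ minus the double integral of the right-hand side is concave. By (3), the function in the statement is a supergradient of this concave function at every $t$. Both claims follow. ∎

Write $x'=(x_2,D_tx_2,\dots,D_tx_n)$, which would be $\dot x$ in Euclidean space. By Lemma 1, for every $Q\in\mathcal P$ and $t_1<t_2$,
$$\langle x,Qx\rangle\Big|_{t_1}^{t_2}\le2\int_{t_1}^{t_2}\langle x,Qx'\rangle\,dt . \tag{4}$$

**Theorem 1.** *Let $P\in\mathcal P$, let $(P,\mu)$ be admissible, and let $\rho,\ell>0$ satisfy*
$$PA+A^\top P+\rho(PG+GP)\preceq0,\qquad PG+GP\succeq2\ell P .$$
*Put $\kappa=\lambda_{\max}(P)^{1/2}/\ell$. On every $(M,p)\in\mathcal M$, every solution of (2) satisfies $\|x(t)\|_{\mathbf d}\le\bar\nu(t)$, where*
$$\dot{\bar\nu}=-\rho\bar\nu^{1+\mu}+\kappa|\delta|,\qquad\bar\nu(0)=\|x(0)\|_{\mathbf d}.$$
*In particular, (2) is uniformly ISS on $\mathcal M$. For $\delta=0$:*

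- *if $\mu<0$, then $x(t)=0$ for $t\ge\|x(0)\|_{\mathbf d}^{-\mu}/(\rho|\mu|)$;*
- *if $\mu=0$, then $\|x(t)\|_{\mathbf d}\le e^{-\rho t}\|x(0)\|_{\mathbf d}$;*
- *if $\mu>0$, then $\|x(t)\|_{\mathbf d}\le(\rho\mu t)^{-1/\mu}$.*

**Proof.** For $r>0$, the matrix $Q(r)=\mathbf d(-\ln r)P\,\mathbf d(-\ln r)$ lies in $\mathcal P$. Put $V(r,t)=\langle x(t),Q(r)x(t)\rangle$. Then $r\,\partial_rV\le-2\ell V$.

Fix a compact time interval and $\nu_0>0$, and let $\tilde\nu=\max(\nu,\nu_0)$. By (4), there is a constant $c_0$ such that $V(r,t_2)\le V(r,t_1)+c_0(t_2-t_1)$ for all $r\ge\nu_0$ and $t_1<t_2$. Since $V(\tilde\nu(t_1),t_1)\le1$, we obtain
$$\tilde\nu(t_2)\le\tilde\nu(t_1)\,e^{c_0(t_2-t_1)/(2\ell)} .$$
So $\tilde\nu$ is the sum of a linear and a nonincreasing function. Its increments are therefore bounded above by the integrals of its derivative.

That derivative vanishes almost everywhere on $\{\nu\le\nu_0\}$. Almost everywhere on $\{\nu>\nu_0\}$, differentiate $V(\nu,t)=1$. Use (4) and the identity $\mathbf d(-\ln\nu)x'=\nu^\mu Ay+\nu^{-1}\delta$ to get
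$$\dot\nu\le\frac{\nu^{1+\mu}\langle y,(PA+A^\top P)y\rangle+2\langle y,P\delta\rangle}{\langle y,(PG+GP)y\rangle}\le-\rho\nu^{1+\mu}+\kappa|\delta| .$$
Letting $\nu_0\to0$ gives
$$\nu(t_2)-\nu(t_1)\le\int_{t_1}^{t_2}\big(-\rho\nu^{1+\mu}+\kappa|\delta|\big)\,dt .$$
Thus $\nu-\bar\nu$ has no upward jumps and cannot increase while it is positive. Hence $\nu\le\bar\nu$. The remaining claims are properties of the scalar equation. ∎

Switching between two degrees, as in [14, 1], gives a fixed settling time.

**Corollary 1.** *Let one matrix $P$ satisfy the hypotheses of Theorem 1 for $(\mu_1,\rho_1)$ and $(\mu_2,\rho_2)$, with $\mu_2<0<\mu_1$. Use degree $\mu_1$ where $\langle x,Px\rangle\ge1$, and degree $\mu_2$ elsewhere. On every member of $\mathcal M$, each undisturbed solution vanishes for*
$$t\ge\frac1{\rho_1\mu_1}+\frac1{\rho_2|\mu_2|}.$$

**Proof.** Apply the preceding proof with $\mu=\mu_1$ and $\nu_0=1$. It uses the form of the feedback only where $\nu>1$. It shows that the solution enters $\{\langle x,Px\rangle\le1\}$ by time $1/(\rho_1\mu_1)$ and stays there. Then apply Theorem 1 with $\mu=\mu_2$. ∎

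The next statement is proved in the Appendix.

**Proposition 1.** *Under the hypotheses of Theorem 1, system (2) has a solution on $[0,\infty)$:*

1. *from every initial state, if $M=SO(3)$ with the body-frame derivative and $\delta$ is continuous;*
2. *from almost every initial state $(q,x_2,\dots,x_n)$, if $(M,p)\in\mathcal M$ is arbitrary and $\delta=0$.*

### 4.2 Steady rotations on positively curved spheres

Suppose that, in a parallel frame, the error and velocity are $e^{t\Omega}\theta$ and $e^{t\Omega}v$ with $\Omega$ skew-symmetric. Lemma 1 forces $\langle\theta,v\rangle=0$ and $\langle\Omega\theta,v\rangle\le|v|^2$. Apart from degenerate cases, there is no other restriction.

**Theorem 2.** *Let $N\ge4$, let $\Omega\in\mathbb R^{N\times N}$ be skew-symmetric, and let $\theta,v\in\mathbb R^N$ satisfy*
$$\theta\ne0,\qquad\langle\theta,v\rangle=0,\qquad\langle\Omega\theta,v\rangle<|v|^2 . \tag{5}$$
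*Then there are a smooth metric of positive sectional curvature on $S^N$, a point $p$, a periodic curve $q(t)$ avoiding the cut locus of $p$, and a parallel orthonormal frame along $q$ in which*
$$\dot q(t)=e^{t\Omega}v,\qquad\Theta(q(t))=\{e^{t\Omega}\theta\}.$$
*For every $\xi\in\mathbb R^N$, the field with coordinates $e^{t\Omega}\xi$ is periodic with the period of $q$.*

**Proof.** We start with a circle in the round sphere that has the required acceleration, and then twist its normal bundle. The twist produces a large mixed curvature term. We dominate this term by concentrating positive curvature along the circle, in the spirit of [17].

*Step 1: the round model.* By (5), $v\neq0$. Rescaling the metric multiplies $(\theta,v)$ by a constant, and rescaling time multiplies $(\Omega,v)$ by a constant. Neither changes $\langle\Omega\theta,v\rangle/|v|^2<1$. The function $L\cot L$ maps $(0,\pi)$ onto $(-\infty,1)$, so we may assume
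$$|v|=1,\qquad L:=|\theta|\in(0,\pi),\qquad\langle\Omega\theta,v\rangle=L\cot L .$$

Let $(B,g_0)$ be an open hemisphere of the unit sphere $S^{N-1}$, and let $f>0$ be its height function. Then $\operatorname{Hess}f=-fg_0$ and $|\nabla f|^2=1-f^2$. The round metric of $S^N$ is $g_0+f^2d\psi^2$ on $B\times S^1$. The circles collapse over $\partial B$.

Put $k=-\Omega v\in v^\perp$ and $f_0=(1+|k|^2)^{-1/2}$. Choose $o\in B$ with $f(o)=f_0$. Identify $T_oB$ isometrically with $v^\perp$ so that $\nabla f(o)=f_0k$. Since $\langle k,\theta\rangle=L\cot L$, along the geodesic $s\mapsto\exp_o(-s\theta/L)$ we have
$$f=f_0(\cos s-\cot L\,\sin s)=f_0\,\frac{\sin(L-s)}{\sin L}.$$
This geodesic therefore first meets $\partial B$ at $s=L$, transversally. Let $p$ be that point.

*Step 2: the metric.* Let $\xi\in v^\perp$ denote normal coordinates at $o$, and let $r=|\xi|$. Fix $r_0\le1/4$ such that $\{r\le3r_0\}\subset B$. Fix a smooth cutoff $\chi$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For small $\eta>0$ and $0<\epsilon<r_0/2$, put
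$$\sigma=(r^2+\epsilon^2)^{1/2},\qquad h=r(\sigma^{1/2}-\epsilon^{1/2}),\qquad\phi=\sin r-\eta\chi(r/r_0)h .$$
Define
$$\hat g=dr^2+\phi^2g_{S^{N-2}},\qquad\hat f=f-\eta\chi(r/r_0)(\sigma^{5/4}-\epsilon^{5/4}),\qquad a=f_0^{-1}\chi(r/\epsilon)\langle\Omega\xi,d\xi\rangle,$$
$$g=\hat g+\hat f^2(d\psi+a)^2 .$$
Near zero, $\phi$ is smooth and odd with $\phi'(0)=1$. Also, $g$ is round for $r\ge2r_0$. So $g$ is a smooth metric on $S^N$. Note that $\hat f(o)=f_0$ and $d\hat f(o)=df(o)$.

*Step 3: positive curvature.* The constants in $O(\cdot)$ below do not depend on $\eta$ or $\epsilon$. On $r_0\le r\le2r_0$, the metric $g$ is $O(\eta)$-close to the round one in $C^2$. It is therefore positively curved there for small $\eta$.

Now let $r\le r_0$. Direct calculation gives $0\le\sigma^{1/2}-\epsilon^{1/2}\le r^2\sigma^{-3/2}$ and
$$\tfrac12r^2\sigma^{-3/2}\le h'\le\tfrac32r^2\sigma^{-3/2},\qquad h''\ge\tfrac34r\sigma^{-3/2}.$$
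For small $\eta$, we have $0<\phi\le\sin r$ when $r>0$, as well as $\phi'\ge\frac12$ and $2\cos r-\eta h'\ge1$. The sectional curvatures $\hat K$ of $\hat g$ lie between
$$-\frac{\phi''}{\phi}=\frac{\sin r+\eta h''}{\phi}\qquad\text{and}\qquad\frac{1-\phi'^2}{\phi^2}=\frac{\sin^2r+\eta h'(2\cos r-\eta h')}{\phi^2}.$$
Hence
$$\hat K\ge\tfrac12\eta\,\sigma^{-3/2}. \tag{6}$$

Put $m=\phi/\sin r$. Then
$$\hat g-g_0=(m^2-1)\frac{\sin^2r}{r^2}\big(|d\xi|^2-dr^2\big),\qquad\frac{|m-1|}{r}+|m'|=O(\eta\sigma^{-1/2}).$$
So the Christoffel symbols of $\hat g$ and $g_0$ differ by $O(\eta\sigma^{-1/2})$. Since $g_0\ge\hat g$, it follows that
$$-\operatorname{Hess}_{\hat g}f\ge\big(f-O(\eta\sigma^{-1/2})\big)\hat g .$$
The $\hat g$-Hessian of $\sigma^{5/4}$ has the eigenvalues
$$\tfrac54\sigma^{-3/4}\Big(1-\frac{3r^2}{4\sigma^2}\Big)\qquad\text{and}\qquad\tfrac54\sigma^{-3/4}\,\frac{r\phi'}{\phi}.$$
Both are at least $\frac14\sigma^{-3/4}$. Moreover, $\frac18\sigma^{-3/4}-O(\sigma^{-1/2})$ is bounded below, and $f$ is bounded away from zero on $\{r\le r_0\}$. Thus, for all small $\eta$ and independently of $\epsilon$, we have $0<\hat f\le1$ and
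$$-\hat f^{-1}\operatorname{Hess}_{\hat g}\hat f\ge\tfrac18\eta\,\sigma^{-3/4}\,\hat g . \tag{7}$$

Fix such an $\eta$, and put $F=da$. For $2\epsilon\le r\le r_0$ we have $F=0$, so (6), (7) and the curvature formula (A2) give positive curvature. For $r\le2\epsilon$ we have
$$\sigma\le3\epsilon,\qquad|F|+|d\hat f|=O(1),\qquad|\hat\nabla F|=O(\epsilon^{-1}).$$
Formula (A2) now gives, with some $c_1>0$ independent of $\epsilon$,
$$K\ge\big(c_1\epsilon^{-3/2}-O(1)\big)\cos^2\vartheta+c_1\epsilon^{-3/4}\sin^2\vartheta-O(\epsilon^{-1})|\sin\vartheta\cos\vartheta| .$$
The product of the diagonal coefficients has order $\epsilon^{-9/4}$. The square of the mixed coefficient is $O(\epsilon^{-2})$. Hence $K>0$ for small $\epsilon$.

*Step 4: the motion.* The field $Z=f_0^{-1}\partial_\psi$ is Killing and vanishes at $p$. Let $\Phi_t$ be its flow, which has period $2\pi f_0$. Put $q_0=(o,0)$ and $q(t)=\Phi_t(q_0)$. Identify $Z(q_0)$ with $v$, so that $T_{q_0}S^N=v^\perp\oplus\mathbb Rv=\mathbb R^N$.

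Since $Z^\flat=f_0^{-1}\hat f^2(d\psi+a)$, at $q_0$ we have
$$\langle\nabla_\xi Z,\xi'\rangle=\tfrac12dZ^\flat(\xi,\xi')=\big(k^\flat\wedge v^\flat+\tfrac12f_0F\big)(\xi,\xi').$$
For $\xi=v$ and $\xi'\perp v$, this equals $-\langle k,\xi'\rangle=\langle\Omega v,\xi'\rangle$. For $\xi,\xi'\perp v$, it equals $\langle\Omega\xi,\xi'\rangle$ by the definition of $a$. Thus $\nabla Z(q_0)=\Omega$.

It follows that $D_t(d\Phi_t\,\xi)=d\Phi_t\,\Omega\xi$. So the frame $d\Phi_t\,e^{-t\Omega}$ is parallel, and in this frame the periodic field $d\Phi_t\,\xi$ has coordinates $e^{t\Omega}\xi$. In particular, $\dot q=e^{t\Omega}v$.

It remains to identify the error. Extend $\hat g$ to all of $S^{N-1}$ by the round metric. The extension is rotationally symmetric about $o$, with $\phi>0$ on $(0,\pi)$. Hence the radial geodesic from $o$ to $p$ is the unique minimizer and has no conjugate points. The distance $\hat d(p,\cdot)$ is therefore smooth near $o$, and the gradient of $\frac12\hat d(p,\cdot)^2$ at $o$ is $\theta$. By transversality, the minimizers from $p$ to points near $o$ stay in $B$ after leaving $p$.

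These minimizers lift horizontally to curves of the same length in $S^N$ that start at $p$. The projection $S^N\to\overline B$ does not increase length. Consequently, near the orbit, $d(p,\cdot)$ is the pullback of $\hat d(p,\cdot)$. It is smooth there, so the orbit avoids the cut locus, and $\Theta(q(t))=\{d\Phi_t\,\theta\}$. ∎

### 4.3 The frequency criterion

**Theorem 3.** *Let $A$ be Hurwitz with first row $e_2^\top$. The following are equivalent.*

- **(a)** *$A_{21}<0$, and there is $\tau>0$ such that $Y(\omega)+\tau X(\omega)<0$ for all $\omega\ge0$.*
- **(b)** *Some $P\in\mathcal P$ satisfies $PA+A^\top P\prec0$.*
- **(c)** *The linear loop (1) is uniformly ISS on $\mathcal M$.*
- **(d)** *For some admissible $(P,\mu)$ with $\mu<0$, the loop (2) is uniformly ISS on $\mathcal M$, and its undisturbed solutions reach zero in finite time.*
- **(e)** *For some admissible $(P,\mu)$, the loop (2) is uniformly ISS on the class of positively curved metrics on $S^4$.*

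*Moreover, suppose that $Y(\omega_1)<0<Y(\omega_2)$ and that the chord $[\Gamma(\omega_1),\Gamma(\omega_2)]$ crosses the open positive horizontal half-axis. Then, for every admissible $(P,\mu)$, the loop (2) with $\delta=0$ has a nonconstant periodic solution on some positively curved $S^4$. This solution avoids the cut locus.*

In (d), (e) and the last assertion, $P$ need not belong to $\mathcal P$.

**Proof.** Put $\xi(\omega)=(j\omega I-A)^{-1}e_1$. Then $\xi_2=-T(j\omega)$ and $j\omega\xi_1=\xi_2+1$. Hence $\operatorname{Re}\xi_1=-Y$ and $\operatorname{Re}\xi_2=-X$. With real inner products on $\mathbb C$, it follows that
$$\big(|\xi_2|^2-\langle j\omega\xi_1,\xi_2\rangle,\ \langle\xi_1,\xi_2\rangle\big)=\Gamma(\omega). \tag{8}$$
For $P\in\mathcal P$ we also have
$$\xi^*(PA+A^\top P)\xi=-2\operatorname{Re}(\xi^*Pe_1)=2(P_{11}Y+P_{12}X). \tag{9}$$

*(a) ⇒ (b).* We prove slightly more. Suppose that $\alpha\in\mathbb R$ and $\varepsilon\ge0$ satisfy
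$$\varepsilon A_{21}<0,\qquad\alpha Y(\omega)+\varepsilon X(\omega)<0\quad\text{for all }\omega\ge0 . \tag{10}$$
We show that (b) holds and that $\alpha>0$. Put
$$P_1=\begin{bmatrix}\alpha&\varepsilon c^\top\\ \varepsilon c&0\end{bmatrix},\qquad W=P_1A+A^\top P_1 .$$
Every nonzero complex vector $(\theta,z)$ with $j\omega z=A_0z+b\theta$ is a multiple of $\xi(\omega)$. By (9) and (10), the form $W$ is negative on it. Also $W_{11}=2\varepsilon A_{21}<0$.

The matrix $A_0$ has no eigenvalue $j\omega$. Otherwise $\xi_1(\omega)=0$, so $\Gamma(\omega)=(1,0)$, contrary to (10).

Under these three conditions, the strict Kalman–Yakubovich–Popov lemma [15], which needs no controllability, gives a symmetric $P_0$ with
$$W+\begin{bmatrix}0&b^\top P_0\\P_0b&A_0^\top P_0+P_0A_0\end{bmatrix}\prec0 .$$
This is (b) for $P=P_1+\operatorname{diag}(0,P_0)$. Since $A$ is Hurwitz, $P\succ0$, and so $\alpha>0$.

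*(b) ⇒ (c) and (b) ⇒ (d).* We have $P\succ0$. The hypotheses of Theorem 1 therefore hold for all small $|\mu|$ and suitable $\rho,\ell>0$.

*(c) ⇒ (e) and (d) ⇒ (e).* Restrict to the subclass. For (c), take $\mu=0$.

*(e) ⇒ (a).* Since $T(s)=-A_{21}s^{-2}+O(s^{-3})$, the curve $(1+\omega^2)\Gamma(\omega)$ extends continuously to $\omega=\infty$, with value $(A_{21},0)$. Let $\mathcal C$ be the convex hull of the extended curve, and let $\mathcal R=[0,\infty)\times\{0\}$.

If $\mathcal C\cap\mathcal R=\emptyset$, strict separation gives $(\alpha,\varepsilon)$ satisfying (10). We showed that $\alpha>0$, so (a) holds with $\tau=\varepsilon/\alpha$.

Suppose instead that $\mathcal C$ meets $\mathcal R$. We show that (e) fails. First we find a skew $\Omega$ on $\mathbb R^4=\mathbb C^2$ and a nonzero $x\in(\mathbb R^4)^n$ with
$$\langle x_1,x_2\rangle=0,\qquad\langle\Omega x_1,x_2\rangle\le|x_2|^2, \tag{11}$$
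whose residuals $\Omega x_i-(Ax)_i$, $i\ge2$, are arbitrarily small relative to $|x|$.

If $A_{21}\ge0$, take $\Omega=j\omega I$, $x_1=(1,0)$ and $x_i=(A_{i1}/(j\omega),0)$ for $i\ge2$. Then $\langle\Omega x_1,x_2\rangle=-A_{21}\le0$, so (11) holds. The residuals are $O(1/\omega)$.

If $A_{21}<0$, we use the Fenchel–Bunt theorem: each point in the convex hull of a compact connected planar set is a convex combination of two of its points. The point at $\omega=\infty$ lies on the negative half-axis, so it can be dropped from a combination that lies in $\mathcal R$. Hence
$$m_1\Gamma(\omega_1)+m_2\Gamma(\omega_2)\in\mathcal R$$
for some finite frequencies and weights $m_1,m_2\ge0$, not both zero. Take
$$\Omega=\operatorname{diag}(j\omega_1,j\omega_2),\qquad x_i=\big(\sqrt{m_1}\,\xi_i(\omega_1),\ \sqrt{m_2}\,\xi_i(\omega_2)\big). \tag{12}$$
The residuals vanish, and (8) gives (11).

Keep $\Omega$ fixed and perturb $x$ as follows. If $x_1=0$, replace it by a small nonzero vector orthogonal to $x_2$ and $\Omega x_2$. Then add to $x_2$ a small nonzero vector orthogonal to $x_1$, $x_2$ and $\Omega x_1$. This is possible in dimension four. Now $(\Omega,x_1,x_2)$ satisfies (5), and the residuals are still arbitrarily small.

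Given an admissible $(P,\mu)$, scale $x$ so that $\langle x,Px\rangle=1$, and apply Theorem 2. The fields $x_i(t)=e^{t\Omega}x_i$ have $\nu\equiv1$. They therefore solve (2) with
$$\delta_i(t)=e^{t\Omega}\big(\Omega x_i-(Ax)_i\big).$$
The disturbance is arbitrarily small, whereas $|x(t)|\ge\lambda_{\max}(P)^{-1/2}$ for all $t$. This contradicts (e).

*The last assertion.* Use (12) with the weights of the crossing point. Since $Y(\omega_1)\ne0$, we have $x_1\ne0$. By (8), condition (5) holds without any perturbation. The residuals vanish, so $\delta=0$. ∎

Condition (a) requires $(1+\tau s)T(s)$ to have a negative imaginary frequency response, in the terminology of [16]. For fixed $\tau$, the inequality is convex in $T$.

**Corollary 2.** *If $T$ has relative degree at least four, the last conclusion of Theorem 3 holds. In particular, the undisturbed linear loop has a nonconstant periodic solution on some positively curved $S^4$.*

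**Proof.** Suppose that no chord as in Theorem 3 exists. We claim that $\alpha Y+\varepsilon X\le0$ everywhere for some $(\alpha,\varepsilon)\ne0$. If $Y$ does not change sign, take $(\pm1,0)$. Otherwise, the absence of a chord means that
$$\sup_{Y>0}X/Y\le\inf_{Y<0}X/Y .$$
Take $\varepsilon=1$ and $-\alpha$ between these two numbers. Continuity covers the isolated zeros of $Y$.

The function $H(s)=s(\alpha+\varepsilon s)T(s)$ is stable, is $O(s^{-2})$, and satisfies
$$\operatorname{Re}H(j\omega)=-\omega^2(\alpha Y+\varepsilon X)\ge0 .$$
By Cauchy's theorem, $\int_{\mathbb R}H(j\omega)\,d\omega=0$. So $\operatorname{Re}H$ vanishes on the axis, and hence $H\equiv0$. This contradicts $T(0)=1$. ∎

**Remark 1.** Relative degree three or more means $A_{21}=0$. In that case, (1) fails to be ISS even on $SO(3)$. Hold the body at a half-turn, and let $x_1$ alternate rapidly, with zero mean, between its two admissible values. Put $x_i=A_{i1}\int_0^tx_1\,dt'$ for $i\ge2$. Then $x_2=0$, and (1) holds with an arbitrarily small disturbance.

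### 4.4 Robustness analysis

Let $\delta=Ew$, where $E=\begin{bmatrix}0\\E_0\end{bmatrix}$, and let $Cx$ be an output. The *worst-case gain* $\gamma^*$ is the infimum of all $\gamma>0$ such that
$$\sup_{t_1>0}\int_0^{t_1}\big(|Cx|^2-\gamma^2|w|^2\big)\,dt<\infty$$
for every solution of (1) on $[0,\infty)$, on every member of $\mathcal M$.

**Theorem 4.** *Suppose that the conditions of Theorem 3 hold and that $(A_0,E_0)$ is controllable. Then $\gamma^*$ is the infimum of all $\gamma>0$ for which some $P\in\mathcal P$ satisfies*
$$\mathcal L_\gamma(P):=\begin{bmatrix}PA+A^\top P+C^\top C&PE\\E^\top P&-\gamma^2I\end{bmatrix}\prec0 .$$

**Proof.** If the LMI holds, then $P\succ0$. By (4), the integral is at most $\langle x(0),Px(0)\rangle$. So $\gamma^*\le\gamma$.

Suppose that the LMI is infeasible. By separation, there is a nonzero $S\succeq0$ with $\operatorname{tr}(S\mathcal L_\gamma(P))\ge0$ for all $P\in\mathcal P$. Write $S$ as the Gram matrix of a tuple $(x,w)$ of Euclidean vectors, and put $x'=Ax+Ew$. Since $\mathcal P$ is a cone, we obtain $|Cx|\ge\gamma|w|$ and $\langle x,Px'\rangle\ge0$ for all $P\in\mathcal P$. The latter condition means
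$$\langle x_1,x_2\rangle=0,\qquad|x_2|^2+\langle x_1,x_2'\rangle\ge0,\qquad\langle x_i,x_k'\rangle+\langle x_k,x_i'\rangle=0\quad(i,k\ge2). \tag{13}$$
If $w=0$, then $x\ne0$, and the matrix in Theorem 3(b) gives $\langle x,Px'\rangle<0$. Hence $w\ne0$, and $|Cx|>\gamma'|w|$ for any fixed $0<\gamma'<\gamma$.

Relations (13) are preserved by orthogonal direct sums. They also hold for every tuple in $\mathbb C$ that satisfies $x_i'=j\omega x_i$ for $i\ge2$ and has either $x_1=0$ or $x_2=0$. We add small multiples of two kinds of such tuples.

- First take $x_1=0$ and $(x_2,\dots,x_n)=(j\omega I-A_0)^{-1}E_0w$. By controllability, finitely many choices of $(\omega,w)$ make $x_2,\dots,x_n$ linearly independent in the direct sum. They also make the inequality in (13) strict.
- Next take $x_1=1$ and a frequency with $c^\top(j\omega I-A_0)^{-1}E_0\ne0$. Choose $w$ so that $x_2=0$. This ensures $x_1\ne0$ in the direct sum.

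If the multiples are small, $|Cx|>\gamma'|w|$ persists. We may assume that the direct sum has dimension $N\ge4$. By independence and (13), the map $x_i\mapsto x_i'$, $i\ge2$, extends to a skew-symmetric $\Omega$ on $\mathbb R^N$. The triple $(\Omega,x_1,x_2)$ satisfies (5).

Theorem 2 turns $(e^{t\Omega}x,e^{t\Omega}w)$ into a periodic solution on a positively curved $S^N$. Along it, $|Cx|^2-\gamma'^2|w|^2$ is a positive constant. Thus $\gamma^*\ge\gamma'$. Let $\gamma'\to\gamma$. ∎

## 5 Examples

**Settling time without loss.** Take $n=2$, $u=-k_1x_1-k_2x_2$ and $-1<\mu<0$. Choose
$$k_2=\rho(2-\mu),\qquad4k_1>(1-\mu)k_2^2,\qquad P=\begin{bmatrix}k_1&\rho(1-\mu)\\\rho(1-\mu)&1\end{bmatrix}.$$
Then $(P,\mu)$ is admissible and $PA+A^\top P+\rho(PG+GP)=0$. The bound in Theorem 1 is therefore the exact Euclidean settling time. On $SO(3)$, as on every member of $\mathcal M$, the homogeneous loop settles no later than that.

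**One controller state.** For $n=3$,
$$T(s)=\frac{k_1s+k_3}{s^3+k_2s^2+(k_1+k_4)s+k_3},\qquad k_1=-A_{21},\quad k_4=\det A_0 .$$
The Hurwitz conditions are $k_2,k_3>0$ and $\Delta:=k_2(k_1+k_4)-k_3>0$. Put $e=k_3-k_1k_2$ and $a=1/\tau$. The inequality in (a) becomes
$$k_1\omega^4+\big(k_2k_3-k_1k_4-k_1^2-ae\big)\omega^2+k_3(ak_4-k_3)>0 .$$
So $k_1>0$ and $k_4>0$ are necessary. They are also sufficient. If $e<0$, take $a$ large. If $e\ge0$, put
$$a=k_3/k_4+\lambda^2,\qquad m=ek_3/k_4-k_2k_3+k_1k_4+k_1^2 .$$
It suffices to have $e\lambda^2+m<2\lambda\sqrt{k_1k_3k_4}$. This holds for some $\lambda>0$ because
$$k_1k_3k_4-em=\Delta\,(k_1^2+ek_3/k_4)>0 .$$
The usual cascade of a proportional attitude loop and a PI rate loop, with positive gains, thus passes the test whenever it is Hurwitz.

**A stable loop that fails.** Take $n=4$ and $T(s)=(1+s^2/9)/(1+s)^4$. The map from $-x_1$ to the velocity is
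$$\frac{1+s^2/9}{s^3+4s^2+\frac{53}9s+4}.$$
It is stable, and $A_{21}=-1/9$. We have $\Gamma(0)=(1,-4)$, while $T(5j/2)$ is a positive multiple of $41+840j$. The chord from $\Gamma(0)$ to $\Gamma(5/2)$ therefore crosses the positive half-axis. The linear loop, and each of its homogeneous upgrades, has a periodic motion on some positively curved $S^4$.

## 6 Conclusion

For stabilizing linear controllers with scalar coefficients, one frequency inequality, together with a positive proportional gain, characterizes uniform global ISS under nonnegative curvature. It also characterizes when the homogeneous upgrade can give finite-time convergence with the same robustness. The Lyapunov structure that Zhou, Polyakov and Zheng chose for $SO(3)$ turns out to be necessary over this class. Exact conditions on $SO(3)$ alone, for matrix gains, and for general nonlinear controllers are not settled here.

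## Appendix: geometric facts and existence of solutions

**Comparison.** For $(M,p)\in\mathcal M$, $\theta\in\Theta(q)$ and $\xi\in T_qM$, the hinge form of Toponogov's theorem [18] states that
$$d(p,\exp_q\xi)\le|\theta+\xi| . \tag{A1}$$
The cut locus of $p$ is closed and has measure zero. It is the closure of the set of points joined to $p$ by several minimizing geodesics [20].

**Curvature of a circle bundle.** Let $g=\hat g+\hat f^2(d\psi+a)^2$ and $F=da$, and let $e$ be the unit vertical vector. Every tangent plane has an orthonormal basis of the form $U,\ \cos\vartheta\,V+\sin\vartheta\,e$, with $U,V$ horizontal and orthonormal. O'Neill's formulas [19, Ch. 9] give its curvature as
$$\begin{aligned}K={}&\cos^2\vartheta\,\Big[\hat K(U,V)-\tfrac34\hat f^2F(U,V)^2\Big]\\&+\sin^2\vartheta\,\Big[-\hat f^{-1}\operatorname{Hess}_{\hat g}\hat f(U,U)+\tfrac14\hat f^2|F(U,\cdot)|^2\Big]\\&\pm\sin\vartheta\cos\vartheta\,\Big[\hat f\,(\hat\nabla_UF)(U,V)+3\,d\hat f(U)\,F(U,V)\Big].\end{aligned} \tag{A2}$$
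The sign of the last term plays no role above.

**Proof of Proposition 1.** The $(1,1)$ entry of $PA+A^\top P$ is $2P_{12}A_{21}$, and it is negative. Hence $A_{21}<0$.

*Part 1.* Off the cut locus, the right-hand side of (2) is continuous, and Peano's theorem gives local solutions. Near a half-turn, write $R=\exp((\pi-s)\mathbf n^\wedge)$, where the scalar $s$ and the unit vector $\mathbf n$ depend smoothly on $R$. The two branches of the logarithm are $\theta^\pm=(\pm\pi-s)\mathbf n$. They are admissible where $\pm s\ge0$. Also $\dot s=-\langle\mathbf n,x_2\rangle$.

Starting from a state with $s=0$, solve the equation of each branch. If $\dot s\ne0$, one of the two solutions enters its own admissible side.

If $\dot s=0$, both branches have the same $\nu$, because $P\in\mathcal P$. Their second derivatives then satisfy
$$\ddot s^+-\ddot s^-=-2\pi A_{21}\nu^{2\mu}>0 .$$
So $\ddot s^+>0$ or $\ddot s^-<0$, and again one solution enters its own side.

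Thus a local solution starts from every state. By Theorem 1, a solution on a bounded interval is bounded. Hence $(q,x_2,\dots,x_n)$ has a limit at the endpoint, and the solution extends. Zorn's lemma gives a solution on $[0,\infty)$.

*Part 2.* We use a volume argument familiar from the theory of regular flows [21]. Fix a compact set $\mathcal Q$ of initial states. Choose $\nu_1>0$ so small that $\{\nu\le2\nu_1\}$ stays away from the cut locus. Choose $\nu_2$ larger than $\nu_1$ and than the supremum of $\nu$ on $\mathcal Q$.

Multiply the feedback by a smooth function of $\nu$ that has compact support in $(0,\infty)$ and equals $1$ on $[\nu_1,\nu_2]$. Replace the geodesic error by smooth, locally uniformly bounded fields $\theta_k(q)$ that agree with it outside shrinking neighborhoods of the cut locus.

The resulting flows on the bundle of states $(q,x_2,\dots,x_n)$ are complete. Their divergences are bounded uniformly in $k$. Indeed, the geodesic flow with parallel transport preserves volume, and only derivatives of the feedback in $x_2,\dots,x_n$ contribute.

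Choose an integrable, lower semicontinuous $\Psi\ge0$ on $M$ that is infinite on the cut locus. For each $t_1$, the divergence bound shows that
$$\int_{\mathcal Q}\int_0^{t_1}\Psi(q_k(t))\,dt\,d\mathrm{vol}$$
is bounded in $k$. Apply Fatou's lemma and the Arzelà–Ascoli theorem. For almost every initial state, a subsequence of the trajectories converges uniformly to a trajectory with $\int_0^{t_1}\Psi(q(t))\,dt<\infty$. This trajectory is off the cut locus at almost all times, so it solves the system with the cut-off feedback.

By Theorem 1, it cannot leave $\{\nu<\nu_2\}$ while $\nu>\nu_1$. It therefore solves (2) until $\nu\le\nu_1$, which happens before $t_1$ if $t_1$ is large. From then on, Peano's theorem and Theorem 1 continue it for all time. ∎

## References

1. Y. Zhou, A. Polyakov, G. Zheng. Generalized homogeneous rigid-body attitude control. arXiv:2210.01530.
2. S. P. Bhat, D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters* 39, 2000.
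3. F. Bullo, R. M. Murray. Proportional derivative (PD) control on the Euclidean group. *European Control Conference*, 1995.
4. S. Bharadwaj, M. Osipchuk, K. D. Mease, F. C. Park. Geometry and inverse optimality in global attitude stabilization. *J. Guidance, Control, and Dynamics* 21, 1998.
5. C. G. Mayhew, R. G. Sanfelice, A. R. Teel. Quaternion-based hybrid control for robust global attitude tracking. *IEEE Trans. Automatic Control* 56, 2011.
6. C. G. Mayhew, A. R. Teel. On the topological structure of attraction basins for differential inclusions. *Systems & Control Letters* 60, 2011.
7. D. H. S. Maithripala, J. M. Berg. An intrinsic PID controller for mechanical systems on Lie groups. *Automatica* 54, 2015.
8. D. Wu, B. Yi, A. Rantzer. Stability analysis of trajectories on manifolds with applications to observer and controller design. arXiv:2306.12256.
9. F. Alimisis, A. Orvieto, G. Bécigneul, A. Lucchi. A continuous-time perspective for modeling acceleration in Riemannian optimization. arXiv:1910.10782.
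10. V. A. Yakubovich, G. A. Leonov, A. Kh. Gelig. *Stability of Stationary Sets in Control Systems with Discontinuous Nonlinearities*. World Scientific, 2004.
11. A. Megretski, S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Mathematical Systems, Estimation, and Control* 3, 1993.
12. A. Kharitenko, C. W. Scherer. On the exactness of a stability test for Lur'e systems with slope-restricted nonlinearities. arXiv:2210.14992.
13. A. Polyakov. *Generalized Homogeneity in Systems and Control*. Springer, 2020.
14. A. Polyakov, D. Efimov, W. Perruquetti. Finite-time and fixed-time stabilization: implicit Lyapunov function approach. *Automatica* 51, 2015.
15. A. Rantzer. On the Kalman–Yakubovich–Popov lemma. *Systems & Control Letters* 28, 1996.
16. A. Lanzon, I. R. Petersen. Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Trans. Automatic Control* 53, 2008.
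17. M. Gromov, H. B. Lawson. The classification of simply connected manifolds of positive scalar curvature. *Annals of Mathematics* 111, 1980.
18. J. Cheeger, D. G. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.
19. A. L. Besse. *Einstein Manifolds*. Springer, 1987.
20. F.-E. Wolter. Distance function and cut loci on a complete Riemannian manifold. *Archiv der Mathematik* 32, 1979.
21. L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. *Inventiones Mathematicae* 158, 2004.
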